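# A short proof of consistency for the orthogonal series estimator of density-weighted average derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prakasa Rao (1995) showed that an orthogonal series estimator of the density-weighted average derivative, using $q(N)$ terms and $N$ independent observations, is consistent if $q(N)\to\infty$ and $q^2(N)/N\to0$. He assumed a square integrable response, a boundary condition, uniformly bounded basis functions and derivatives, and mean square convergence of the differentiated series of the density. We prove this theorem under the same assumptions without computing the mean or the variance of the estimator. The only variance needed is that of a sample mean. A short additional argument shows that $q^2(N)/N\to0$ can be weakened to $q(N)/N\to0$.

*Keywords:* Density-weighted average derivative; Orthogonal series; Plug-in estimator; Consistency

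## 1. Introduction

Stoker (1986), Powell et al. (1989) and Härdle and Stoker (1989) studied average derivatives of a regression function, which determine the coefficients of an index model up to scale. For the density-weighted version, Powell et al. (1989) used a kernel estimator; see Cattaneo et al. (2024) for its later theory. Prakasa Rao (1995) introduced an orthogonal series estimator and proved its consistency.

His proof, the only published one known to us, expands the variance of the estimator into a fourfold sum of covariances. These are evaluated case by case, and the leading terms are shown to cancel. One could also write the estimator as a U-statistic, as Powell et al. (1989) do in the kernel case, and leave this calculation to the variance formula of Hoeffding (1948).

Here we show that the dependence between the summands need not be examined at all. We compare the estimator, summand by summand, with the sample mean that one would use if the density were known. Such comparisons are familiar in two-step estimation (cf. Newey and McFadden, 1994), and our bound for the empirical coefficients is the usual one for series estimators (cf. Prakasa Rao, 1983). The point of this note is that these two devices already give the whole theorem.

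Let $(X,Y)$ be a bivariate random vector with $EY^2<\infty$, where $X$ has density $f$ and $g(x)=E(Y\mid X=x)$ is differentiable. The parameter of interest, assumed to exist, is

$$\delta=E[f(X)g'(X)].$$

For a random variable $Z$, write $\|Z\|=(EZ^2)^{1/2}$. The conditions of Prakasa Rao (1995) are as follows.

(A1) $g(x)f^2(x)\to0$ as $x\to\pm\infty$.

(A2) The density $f$ is differentiable, and there is an orthonormal basis $\{e_l\}$ of differentiable functions such that

(i) $f=\sum_{l\ge1}a_le_l$, where $a_l=\int e_lf\,dx=E[e_l(X)]$;

(ii) $r_q:=\big\|\sum_{l=1}^{q}a_le_l'(X)-f'(X)\big\|\to0$ as $q\to\infty$;

(iii) $|e_l(x)|\le C$ and $|e_l'(x)|\le C$ for all $l$ and $x$, for some constant $C$ (see Remark 1).

We first verify the standard integration by parts identity

$$\delta=-2E[Yf'(X)]. \tag{1.1}$$

By (ii) and (iii), $\|f'(X)\|<\infty$. Hence $Yf'(X)$ is integrable, and so is its conditional expectation $g(X)f'(X)$. Thus $(gf^2)'=g'f^2+2gf'f$ is integrable over the line, with integral $\delta+2E[Yf'(X)]$. An everywhere differentiable function with integrable derivative is an indefinite integral of that derivative (Rudin, 1987, Theorem 7.21). So the integral is zero by (A1), which gives (1.1).

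## 2. Consistency of the series estimator

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)$, with $N\ge2$, and write $q=q(N)$. The estimator of Prakasa Rao (1995) is

$$\hat\delta_N=-\frac2N\sum_{i=1}^NY_i\hat f_{Ni}'(X_i),$$

where

$$\hat f_{Ni}(x)=\sum_{l=1}^{q}\hat a_{lN}^{(i)}e_l(x),\qquad \hat a_{lN}^{(i)}=\frac1{N-1}\sum_{j\ne i}e_l(X_j).$$

We compare it with

$$\tilde\delta_N=-\frac2N\sum_{i=1}^NY_if'(X_i).$$

The coefficient $\hat a_{lN}^{(i)}$ is an average of $N-1$ independent variables with mean $a_l$ and variance at most $C^2$. Therefore

$$\|\hat a_{lN}^{(i)}-a_l\|\le\frac{C}{\sqrt{N-1}}. \tag{2.1}$$

Now write

$$\hat f_{Ni}'(X_i)-f'(X_i)=\sum_{l=1}^q(\hat a_{lN}^{(i)}-a_l)\,e_l'(X_i)+\Big[\sum_{l=1}^qa_le_l'(X_i)-f'(X_i)\Big]. \tag{2.2}$$

Since $|e_l'|\le C$, each of the $q$ terms in the first sum has norm at most $C^2/\sqrt{N-1}$ by (2.1). The bracket has norm $r_q$. Hence, by the triangle and Cauchy–Schwarz inequalities,

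$$E|\hat\delta_N-\tilde\delta_N|\le\frac2N\sum_{i=1}^N\|Y_i\|\,\|\hat f_{Ni}'(X_i)-f'(X_i)\|\le2\|Y\|\Big(\frac{C^2q}{\sqrt{N-1}}+r_q\Big). \tag{2.3}$$

**Theorem** (Prakasa Rao, 1995). *Suppose that* (A1) *and* (A2) *hold and that $EY^2<\infty$. If $q(N)\to\infty$ and $q^2(N)/N\to0$, then $\hat\delta_N\to\delta$ in probability as $N\to\infty$.*

**Proof.** The right side of (2.3) tends to zero, so $\hat\delta_N-\tilde\delta_N\to0$ in probability. By (1.1) and the law of large numbers, $\tilde\delta_N\to\delta$ in probability. $\square$

## 3. Remarks

The proof above is complete and does not depend on the following remarks.

**Remark 1.** In the original statement of (A2)(iii), the suprema are written over $l$ only. They are used there to bound expectations uniformly in the indices (Prakasa Rao, 1995, (2.24)–(2.25)), and we have accordingly made the uniformity in $x$ explicit. Our argument also works if (iii) is replaced by just the diagonal cases of those moment bounds, namely

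$$A=\sup_l\|e_l(X)\|<\infty,\qquad B=\sup_l\|Ye_l'(X)\|<\infty.$$

Indeed, $E|Yf'(X)|\le B\sum_{l\le q}|a_l|+\|Y\|r_q<\infty$ for large $q$, so (1.1) still holds. Also (2.1) holds with $A$ in place of $C$. Multiplying (2.2) by $Y_i$ and applying the Cauchy–Schwarz inequality to each term gives

$$E|\hat\delta_N-\tilde\delta_N|\le\frac{2ABq}{\sqrt{N-1}}+2\|Y\|r_q.$$

**Remark 2.** The covariance calculation relies on the independence of four observations at a time, whereas (2.1)–(2.3) use only pairwise independence. The law of large numbers holds for pairwise independent, identically distributed, integrable variables (Etemadi, 1981). Hence the theorem holds for a pairwise independent sequence of copies of $(X,Y)$.

The omission of $X_i$ from $\hat f_{Ni}$ was not used either. The same proof therefore applies when the coefficients are estimated from the whole sample.

**Remark 3.** For independent observations and the estimator of Section 2, the theorem remains true with $q(N)/N\to0$ in place of $q^2(N)/N\to0$.

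To see this, note that $\int|(f^2)'|\,dx=2E|f'(X)|<\infty$. Thus $f^2$ has bounded variation, and $f\le M$ for some constant $M$. Given $X_i=x$, the first sum in (2.2) is a centred average of $N-1$ independent copies of $\sum_{l\le q}e_l'(x)e_l(X)$. By orthonormality,

$$E\Big[\sum_{l=1}^qe_l'(x)e_l(X)\Big]^2\le M\int\Big[\sum_{l=1}^qe_l'(x)e_l(t)\Big]^2dt=M\sum_{l=1}^qe_l'(x)^2\le MC^2q.$$

So the first sum in (2.2) has norm at most $C\sqrt{Mq/(N-1)}$, and in place of (2.3) we obtain

$$E|\hat\delta_N-\tilde\delta_N|\le2\|Y\|\Big(C\sqrt{\frac{Mq}{N-1}}+r_q\Big). \tag{3.1}$$

This tends to zero when $q(N)\to\infty$ and $q(N)/N\to0$, and consistency follows as before.
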